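# Mixed Cadzow Iterations with Degenerate Weights: Exact Efficiency and a Length-Independent Local Rate for Weakly Damped, Nonresonant Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extraction of a signal of known rank $r$ from a noisy series of length $N$ by Cadzow iterations. The matrix weights that correspond to maximum likelihood are degenerate and have been regarded as unusable. We show that they become usable when several pairs of them are mixed. For white noise and $N$ exceeding a polynomial in $r$, we construct five reshapings of the series into matrices with sides of order $\sqrt N$. Cyclic rank truncation of these matrices, linearized at the signal, converges exactly to the maximum likelihood projection, at a rate independent of $N$. The signal must be at most weakly damped and must avoid finitely many resonances, but its frequencies need not be separated. Ten reshapings give the analogous result for autoregressive noise. Under a spectral-norm bound on the noise, the nonlinear iterations also converge at such a rate, and with Dykstra's correction their limit is the global least-squares solution. For a fixed nonresonant sum of sinusoids in Gaussian noise, this bound holds with high probability for noise levels up to a constant times $N^{1/4}$.

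## 1. Introduction

**Problem.** Let $X=S+\varepsilon\in\mathbb R^N$, with samples numbered from $0$ to $N-1$. The noise $\varepsilon$ is centered and has covariance $\sigma^2\Sigma$. The signal $S$ satisfies a minimal linear recurrence $a(\tau)S=0$, where $(\tau x)(n)=x(n+1)$ and $a$ is monic of degree $r$ with $a(0)\ne0$. Denote by $\Lambda$ the multiset of roots of $a$, and by $\mathcal D_r$ the set of series of rank $r$. For Gaussian noise, the maximum likelihood estimate is

$$Y^\star=\arg\min_{Y\in\overline{\mathcal D}_r}\|X-Y\|_W,\qquad \|x\|_W^2=x^{\mathsf T}Wx,\quad W=\Sigma^{-1}.\tag{1}$$

The set $\mathcal D_r$ is a smooth manifold of dimension $2r$. Its tangent space at $S$ is $\mathcal Z=\{x:a^2(\tau)x=0\}$; see [2] and [3, Section 3]. To first order, the error of $Y^\star$ is the $W$-orthogonal projection $\Pi_{\mathcal Z}\varepsilon$, whose covariance is the Cramér–Rao bound. We call a method *exactly efficient* if it has this same first-order error at the given finite $N$.

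**Known solution.** Let $\mathcal T_L(x)=(x(i+j))$ be the trajectory matrix with $L$ rows. Cadzow's method [4] alternates between the Hankel matrices and the matrices of rank at most $r$. Its weighted version uses the squared norm $\operatorname{tr}(\mathbf L\mathbf X\mathbf R\mathbf X^{\mathsf T})$ [5]. For white or autoregressive noise, this norm can agree with the norm in (1) only if $\mathbf L$ or $\mathbf R$ is degenerate [6,7]. Iterating with one such pair does not enforce the recurrence [8, Remark 4]. The usual remedy regularizes the weights by a parameter $\alpha>0$. Small $\alpha$ gives good accuracy but slow convergence.

Zvonarev and Golyandina [1] asked whether the iterations can be made both fast and accurate. They proposed to perform some slow steps and then switch to fast ones, and proved that the linearized limit is a projection onto $\mathcal Z$ in a third norm. That norm is not identified with $W$, and the number of slow steps needed was left open.

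Convergence of the classical iterations is studied in [9–12]. Other algorithms pursue the Euclidean weights by gradient or splitting steps [13,14]. We know of no earlier Cadzow scheme that is exactly efficient and has a rate independent of $N$.

**Proposed approach.** We keep the weights degenerate and mix several pairs, all matched to the same $W$. Each step rearranges samples into a matrix without repeated entries and truncates its singular value decomposition (SVD). Every step is a projection in the norm of (1), so no accuracy is lost. The difficulty is to choose a few rearrangements that together enforce the recurrence with constants independent of $N$. We split the digits of the time index into those at even and those at odd positions.

Several ingredients are known. Reshaped exponential sums have low rank, which underlies Page matrices [15] and quantized tensors [16]. Factorizations of uniform weights are described in [6]. Shifting a grid by thirds is a standard device of dyadic harmonic analysis. Coprime sampling steps remove aliasing in [17], and the rigidity imposed by two bases recalls Cobham's theorem [18].

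**Main results.** Theorem 1 concerns white noise and $N\ge N_0$, where $N_0$ can be taken of order $r^4$. It states that five explicit unstructured rank constraints determine $\mathcal Z$ stably, uniformly in $N$. It requires that $|\lambda|^N$ be bounded above and below for $\lambda\in\Lambda$, and that ratios of roots stay away from finitely many nontrivial roots of unity. Multiple and arbitrarily close roots are allowed. The linearized iterations are then exactly efficient and need $O(\log(1/\delta))$ steps for relative accuracy $\delta$, whatever $N$ is. Theorem 2 extends this to autoregressive noise when the whitening filters stay away from zero on $\Lambda$.

Theorem 3 treats the nonlinear iterations started from the data, under a spectral-norm bound on the noise. With Dykstra's correction they converge to $Y^\star$ itself. Corollary 1 verifies the noise bound for a fixed nonresonant sum of sinusoids in Gaussian noise.

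**Paper's structure.** Section 2 introduces degenerate steps and shows why the usual weights with $\alpha=0$ are not sufficient. Section 3 proves the main theorem, and Section 4 treats autoregressive noise. Section 5 studies the nonlinear iterations. Sections 6 and 7 contain a discussion and conclusions.

## 2. Alternating Projections with Degenerate Weights

### 2.1. Foldings and Their Linearization

Equip $\mathbb R^N$ with the inner product given by $W$, and matrices with the Frobenius inner product. We write $\|\cdot\|_2$ for the spectral norm and $[V]_r$ for the rank-$r$ truncated SVD of $V$.

**Definition 1.** A *folding* is a linear map $Mx=\mathbf A^{\mathsf T}\mathcal T_L(x)\mathbf B$ with $MM^*=\mathrm{Id}$. The last condition means that the entries of $M\varepsilon$ are uncorrelated and have variance $\sigma^2$.

The weights $\mathbf L=\mathbf A\mathbf A^{\mathsf T}$ and $\mathbf R=\mathbf B\mathbf B^{\mathsf T}$ generate the seminorm $\|Mx\|_F$. A Cadzow step with these weights asks for a series $x'$ with $Mx'=[Mx]_r$. We take the nearest such series:

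$$x'=x+M^*\big([Mx]_r-Mx\big).\tag{2}$$

This is a $W$-projection onto $\{x:\operatorname{rank}Mx\le r\}$, a set that contains $\overline{\mathcal D}_r$. A *cycle* of the mixed iterations applies (2) with foldings $M_1,\dots,M_q$ in turn.

Let $\mathcal N(Y)$ be the tangent space to the rank-$r$ matrices at $Y$. It consists of the matrices $V$ such that $v^{\mathsf T}Vw=0$ whenever $v^{\mathsf T}Y=0$ and $Yw=0$. Suppose that $\operatorname{rank}M_iS=r$ for all $i$. Then the linearization of step $i$ at $S$ is the orthogonal projection $P_i$ onto

$$\mathcal V_i=M_i^{-1}\mathcal N(M_iS)\supset\mathcal Z .$$

Define $\gamma\ge0$ as the largest constant for which

$$\sum_{i=1}^q\operatorname{dist}^2(x,\mathcal V_i)\ge\gamma^2\operatorname{dist}^2(x,\mathcal Z)\quad\text{for all }x.\tag{3}$$

Complexification does not change $\gamma$. The following estimate is standard.

**Proposition 1.** *For $t\ge1$, $\|(P_q\cdots P_1)^t-\Pi_{\mathcal Z}\|\le(1-\gamma^2/q^2)^{t/2}$.*

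*Proof.* Each $P_i$ fixes $\mathcal Z$ and preserves $\mathcal Z^\perp$. For $x_0\perp\mathcal Z$, put $x_i=P_ix_{i-1}$. Then

$$\operatorname{dist}^2(x_0,\mathcal V_i)\le\|x_0-x_i\|^2\le q\sum_l\|x_l-x_{l-1}\|^2=q\big(\|x_0\|^2-\|x_q\|^2\big).$$

Sum over $i$ and apply (3). □

Thus $\gamma>0$ gives exact efficiency, and a lower bound on $\gamma$ gives a rate. The rank condition will be checked by the next lemma.

**Lemma 1.** *If no ratio of distinct roots of $a$ is a $b$-th root of unity, then the matrix $(S(s+\alpha+b\beta))_{0\le\alpha,\beta<r}$ is nonsingular.*

*Proof.* The form $(f,g)\mapsto((fg)(\tau)S)(s)$ is nondegenerate on $\mathbb C[z]/(a)$, because $a$ is minimal and $a(0)\neq0$. The function $z^b$ separates distinct roots and has nonzero derivative at each of them. It therefore generates this algebra, so both $(z^\alpha)_{\alpha<r}$ and $(z^{b\beta})_{\beta<r}$ are bases. □

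### 2.2. Page Matrices: Exact Limit and Bad Convergence

Let $W$ be the identity. The Page folding with window $L$ and offset $s$ is $(x(s+\alpha+L\beta))_{\alpha,\beta}$, where $0\le\alpha<L$ and $0\le\beta<\lfloor(N-s)/L\rfloor$. Up to the offset, it corresponds to the unregularized weights of [8]. Put

$$\Delta_d=\prod_{\lambda\in\Lambda}(\tau^d-\lambda^d),$$

so that $\Delta_1=a(\tau)$ divides $\Delta_d$.

**Proposition 2.** *Let $L_1,L_2>r$ be coprime and $N\ge(r+2)(L_1+L_2)$. Suppose that no ratio of distinct roots is an $L_1L_2$-th root of unity. Then the Page foldings with these windows and all offsets $0\le s<L_i$ have $\gamma>0$.*

*Proof.* The ranks equal $r$ by Lemma 1. Let $x$ lie in all the spaces $\mathcal V_i$, and let $L\in\{L_1,L_2\}$. The samples used by $(\Delta_1\Delta_Lx)(n)$ form a submatrix of the folding with $s\equiv n$ or of the one with $s\equiv n+r+1\pmod L$. The first choice works if $n+(r+1)L\le N$, and the second works otherwise. This value has the form $v^{\mathsf T}(Mx)w$, where $v$ and $w$ annihilate $MS$, so it is zero.

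Hence $a^2(\tau)x$ is annihilated by both $\Delta_{L_1}/\Delta_1$ and $\Delta_{L_2}/\Delta_1$. These polynomials are coprime, and their degrees sum to at most $N-2r$. Their Sylvester matrix is nonsingular, so $a^2(\tau)x=0$. □

For instance, windows $4$ and $5$ give exact efficiency for the signal $\sin(2\pi n/6)$ with $N=40$ used in [1]. For long series, however, a bounded number of Page foldings is not enough.

**Proposition 3.** *Let $S=(1,\dots,1)$ and fix $q$. The largest $\gamma$ attainable with $q$ Page foldings tends to zero as $N\to\infty$.*

*Proof.* Here $\mathcal Z=\operatorname{span}(1,n)$, and $\mathcal N(M_iS)$ consists of the matrices $f(\alpha)+g(\beta)$. Fix $0<\delta<1$. Put $\ell_i=N/L_i$, $h_0=1$ and $h_{j+1}=\delta^{-1}\lceil h_j/\delta\rceil^q$. For some $j\le q$, no $\ell_i$ lies in $(h_j,h_{j+1}]$. Dirichlet's theorem gives an integer $1\le t\le\delta h_{j+1}$ with $\operatorname{dist}(t/\ell_i,\mathbb Z)\le\delta/h_j$ for all $i$.

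Take $x(n)=e^{2\pi\mathrm itn/N}$. If $\ell_i\le h_j$, then $M_ix$ is entrywise within $2\pi\delta$ of a function of $\alpha$. If $\ell_i>h_{j+1}$, it is within $2\pi\delta$ of a function of $\beta$. Since $t$ is bounded, $\operatorname{dist}^2(x,\mathcal Z)/N=1-3/(\pi t)^2+o(1)$. Thus $\gamma^2\le2q(2\pi\delta)^2$ for large $N$. □

## 3. Mixed Digit Foldings

In this section $W$ is the identity, and all intervals are intervals of integers.

### 3.1. Construction and the Main Theorem

**Definition 2.** Given a base $b$, a depth $k\ge1$, a top radix $u$ and an offset $s$, write each $n\in[s,s+ub^k)$ as

$$n=s+\sum_{j=0}^kn_jb^j,\qquad 0\le n_j<b\ \ (j<k),\quad 0\le n_k<u .$$

We call $n_j$ the digit at level $j$. The *digit folding* $F(b,k,u,s)$ places $x(n)$ in row $\sum_{j\text{ even}}n_jb^j$ and column $\sum_{j\text{ odd}}n_jb^j$.

This is a submatrix of a trajectory matrix, and it contains each sample of its interval exactly once. Its weights $\mathbf L,\mathbf R$ are diagonal with entries $0$ and $1$.

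Fix coprime integers $m\ge3r+6$ and $m'\ge3r$. Put $u_0=8rm'^2$ and let $N\ge u_0m$. Let $D=m^k$ be the largest power of $m$ with $u_0D\le N$, and let $D'=m'^{k'}$ be the smallest power of $m'$ with $D'\ge3D$. Put

$$u=\lfloor N/D\rfloor-1,\qquad u'=\lfloor N/D'\rfloor,\qquad h=\lfloor m/3\rfloor,\qquad s_\nu=(\nu-1)h\frac{D-1}{m-1}.$$

Our five foldings are

$$M_\nu=F(m,k,u,s_\nu)\ \ (\nu=1,2,3),\qquad M_4=F(m',k',u',0),\qquad M_5=F(m',k',u',N-u'D').\tag{4}$$

They do not depend on the data, and together they cover $[0,N)$. The numbers $u,u'$ are bounded in terms of $r,m,m'$, so both sides of each matrix are of order $\sqrt N$.

**Definition 3.** For $0<\kappa<1$, the signal is *$\kappa$-admissible* if

$$\kappa\le|\lambda|^N\le\kappa^{-1}\qquad\text{and}\qquad|\lambda/\lambda'-\zeta|\ge\kappa$$

for all $\lambda,\lambda'\in\Lambda$ and all $\zeta\ne1$ with $\zeta^{m^5m'^2}=1$. It is *nonresonant* if no ratio $\lambda/\lambda'$ equals such a $\zeta$.

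Since $\zeta=1$ is excluded, roots may collide. At any given $N$, every nonresonant signal is admissible for some $\kappa$.

**Theorem 1.** *Let $N\ge8rmm'^2$ and let $S$ be a $\kappa$-admissible signal of rank $r$. Then the five foldings (4) have rank $r$ at $S$, and*

$$\gamma\ge\gamma_0(r,m,m',\kappa)>0 .$$

*Consequently, $\|(P_5\cdots P_1)^t-\Pi_{\mathcal Z}\|\le(1-\gamma_0^2/25)^{t/2}$ for all $t\ge1$.*

The proof descends from long steps $m^j$ to short ones. Losing a constant factor at each of the roughly $\log N$ levels would not suffice. We use orthogonality across the levels at which a cluster of roots stays together, and lose constants only when a cluster splits.

In the rest of this section, the word "bounded" and the signs $\lesssim,\gtrsim$ refer to constants that depend only on $r,m,m',\kappa$.

### 3.2. Difference Tests

Put $I=[D,uD)$ and $I_0=[D,(2r+1)D)$. Each of $M_1,M_2,M_3$ covers $I$. We write $\|\cdot\|_I$ and $\operatorname{dist}_I$ for the norm and distance on $I$. For a nonempty submultiset $\Gamma\subset\Lambda$, define

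$$\nabla_j^\Gamma=\prod_{\lambda\in\Gamma}\big(\tau^{m^j}-\lambda^{m^j}\big),\qquad G_j^\Gamma=\{g:\mathbb Z\to\mathbb C\ :\ (\nabla_j^\Gamma)^2g=0\}.$$

We omit $\Gamma$ when it is fixed. The spaces $G_j$ are shift-invariant and increase with $j$, and $G_0^\Lambda$ restricts to $\mathcal Z$.

Elements of $G_k$ satisfy a recurrence of step $D$ and order at most $2r$, with bounded coefficients in both directions. Since $N/D$ is bounded,

$$\|g\|_{[-N,2N)}\lesssim\|g\|_{I_0}\qquad(g\in G_k).\tag{5}$$

A *$\Gamma$-test* for $M_\nu$, $\nu\le3$, is a functional

$$x\mapsto\Big(\prod_{\lambda\in\Gamma}\big(\tau^{m^{i(\lambda)}}-\lambda^{m^{i(\lambda)}}\big)\big(\tau^{m^{j(\lambda)}}-\lambda^{m^{j(\lambda)}}\big)x\Big)(n),$$

where each level $i(\lambda)$ is even and each level $j(\lambda)$ is odd. We require that no carry occurs: every digit of $n$ in $M_\nu$ stays in its range when increased by the number of factors of its level. Tests for $M_4,M_5$ are defined in the same way in base $m'$.

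A $\Lambda$-test has the form $v^{\mathsf T}(M_\nu x)w$. The vectors $v,w$ annihilate $M_\nu S$, because the even product and the odd product are both divisible by $a(\tau)$. Hence all $\Lambda$-tests vanish on $\mathcal V_\nu$.

Let $K^\Gamma_{\nu,j}$ be the common kernel of the $\Gamma$-tests for $M_\nu$ that use only levels $\ge j$. Put

$$E_j^\Gamma(x)=\sum_{\nu=1}^3\operatorname{dist}(x,K^\Gamma_{\nu,j}).$$

Then $E_j$ does not increase with $j$, and $E_0^\Lambda(x)\le\sum_{\nu\le3}\operatorname{dist}(x,\mathcal V_\nu)$.

Call a level $j<k$ *free* at $n$ in $M_\nu$ if the corresponding digit is at most $m-1-r$. Modulo $m$, this digit equals the ordinary base-$m$ digit of $n$, minus $(\nu-1)h$, minus a borrow $0$ or $1$. The three digits thus have mutual circular distances at least $h-1$. Since $h\ge r+2$, we obtain two facts.

* **(F1)** A level fails to be free in at most one of the three foldings. Hence any two levels below $k$ are free in a common folding.
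* **(F2)** A level at which the ordinary digit of $n$ equals $1$ is free in all three foldings.

**Lemma 2.** *Let $j<k$. The values $(\nabla_j\nabla_{j+1}x)(n)$ that involve only samples from $I$ form a vector of norm $\lesssim E_j(x)$. If $k-j$ is bounded, then $\operatorname{dist}_I(x,G_{j+1})\lesssim E_j(x)$.*

*Proof.* By (F1), each such value is a test for one of the three foldings. The top digit causes no carry, because all samples lie in $I$. The values assigned to $M_\nu$ define a bounded operator that vanishes on $K_{\nu,j}$. This proves the first claim.

If $k-j$ is bounded, each residue class modulo $m^j$ meets $I$ in a bounded number of points. On each class, solve $\nabla_j\nabla_{j+1}g=0$ with the initial values of $x$. Then $g\in G_{j+1}$ and $\|x-g\|_I\lesssim E_j(x)$. □

The first claim also holds for $\nabla_{j+1}^2x$, since $\nabla_{j+1}/\nabla_j$ is a polynomial in $\tau^{m^j}$ with bounded degree and coefficients.

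**Lemma 3.** *Let $b_1,b_2$ be monic polynomials in $\tau^d$ with bounded degrees and roots, and let $d\deg b_2\le N$. Suppose that the roots of $b_1$ are at distance $\gtrsim1$ from those of $b_2$. If $g\in G_k$ and $b_2g$ lies in a shift-invariant space $G$, then $\operatorname{dist}_I(g,G)\lesssim\|b_1g\|_{I_0}$.*

*Proof.* Write $1=v_1b_1+v_2b_2$ with bounded coefficients and $\deg v_1<\deg b_2$. Then $v_2b_2g\in G$. Apply (5) to $b_1g$ to bound the remaining term $v_1b_1g$. □

### 3.3. A Tight Cluster of Roots

Call $\Gamma$ *$J$-tight* if $|\lambda/\lambda'-1|\le m^{-J}$ for all $\lambda,\lambda'\in\Gamma$. In that case

$$|(\lambda/\lambda')^n-1|\le2nm^{-J}\qquad(0\le n\le m^J).\tag{6}$$

The next lemma passes through any number of levels with a single constant. In it, $\Gamma$ may be any multiset of at most $r$ nonzero numbers.

**Lemma 4.** *Let $i<J\le k$ and $d=m^J$. Let $\Gamma$ be $J$-tight with $1\in\Gamma$, and let $f$ have period $d$. For $\nu\le3$, let $I_\nu\subset I$ be an interval of length $d$ that starts in $s_\nu+d\mathbb Z$. Suppose that on $I_\nu$ we have $f=f^{(\nu)}+e_\nu$, where $(\nabla_{l-1}\nabla_lf^{(\nu)})(n)=0$ whenever $i<l<J$ and the levels $l-1,l$ are free at $n\in I_\nu$ in $M_\nu$. Then some $f_*$ of period $m^{i+1}$ satisfies*

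$$\|f-f_*\|_{[0,d)}\lesssim\sum_\nu\|e_\nu\|_{I_\nu}.$$

*Proof.* Identify functions on $I_\nu$ with $d$-periodic functions. Let $A_l$ be the orthogonal projection onto the functions of period $m^l$. In each of the three foldings, $A_l$ averages over the digits $l,\dots,J-1$. Put $f_l=(A_{l+1}-A_l)f$.

Let $Q_{l,\nu}$ apply $\nabla_{l-1}\nabla_l$ at the positions where both levels are free in $M_\nu$, and give zero elsewhere. It acts only on the digits $l-1$ and $l$, so it commutes with $A_{l+1}$. Also $Q_{l,\nu}A_l=0$, because $1\in\Gamma$. Hence, for $i<l<J$,

$$Q_{l,\nu}f_l=A_{l+1}Q_{l,\nu}f=A_{l+1}Q_{l,\nu}e_\nu=Q_{l,\nu}(A_{l+1}-A_l)e_\nu .$$

By (F1), it follows that

$$\|\nabla_{l-1}\nabla_lf_l\|^2\lesssim\sum_\nu\|(A_{l+1}-A_l)e_\nu\|^2.$$

The function $f_l$ is a combination of characters $\zeta^n$ with $\zeta^{m^{l+1}}=1\ne\zeta^{m^l}$. For these, $|\zeta^{m^l}-1|\ge4/m$ and $|\zeta^{m^{l-1}}-1|\ge4/m^2$. By (6), $|\lambda^{m^l}-1|\le2/m$ and $|\lambda^{m^{l-1}}-1|\le2/m^2$ for $\lambda\in\Gamma$. Therefore

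$$\|\nabla_{l-1}\nabla_lf_l\|\ge(4/m^3)^{r}\|f_l\|.$$

Sum the squares over $l$, use the orthogonality of the projections $A_{l+1}-A_l$, and take $f_*=A_{i+1}f$. □

**Lemma 5.** *Let $j<J\le k$ and let $\Gamma\subset\Lambda$ be $J$-tight. Then*

$$\operatorname{dist}_I(x,G_{j+1})\lesssim\eta,\qquad\text{where }\ \eta=\operatorname{dist}_I(x,G_J)+E_j(x).$$

*Proof.* Put $d=m^J$ and $r'=|\Gamma|$. List each element of $\Gamma$ twice, as $\lambda_1,\dots,\lambda_{2r'}$. Let $H_l$ be the kernel of $\prod_{p\le l}(\tau^d-\lambda_p^d)$ on $\mathbb Z$. Thus $H_0=0$ and $H_{2r'}=G_J$. We claim that

$$\operatorname{dist}_I(x,H_{2r'-t}+G_{j+t})\lesssim\eta\qquad\text{for }0\le t\le t_0=\min(2r',J-j).\tag{7}$$

The case $t=0$ is immediate. Assume (7) for some $t<t_0$, and put $l=2r'-t$ and $i=j+t$. Choose $g\in H_l$ and $z\in G_i$ with $\|x-g-z\|_I\lesssim\eta$.

*The leading coefficient.* Put $T=|I|/d-1\ge2r$. Let $\mathcal H_l\subset\mathbb C^T$ be the $l$-dimensional solution space of $\prod_{p\le l}(\tau-\lambda_p^d)$. Take a unit vector $\chi\in\mathcal H_l\ominus\mathcal H_{l-1}$, and define

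$$F_g(n)=\sum_{p=0}^{T-1}g(n+pd)\overline{\chi(p)}.$$

Since $(\tau^d-\lambda_l^d)g\in H_{l-1}$, the function $f(n)=\lambda_l^{-n}F_g(n)$ has period $d$.

The sequence $z$ is annihilated by $\nabla_{p-1}\nabla_p$ for every $p>i$. So on $I$, for each $\nu$, the sequence $g$ is within $O(\eta)$ of one that passes all tests of this form for $M_\nu$ with $i<p<J$. Choose $I_\nu\subset[D,D+2d)$ as in Lemma 4. Its translates by $pd$, $0\le p<T$, are disjoint, lie in $I$, and have the same digits below level $J$. By the Cauchy–Schwarz inequality, $F_g$ is within $O(\eta)$ on $I_\nu$ of a function that passes the same tests.

Multiplication by $\lambda_l^{-n}$ is bounded on $I$, as is its inverse, and it turns these tests into tests for $\Gamma/\lambda_l$. Lemma 4 gives a function $f_*$ of period $m^{i+1}$ with

$$\|F_g-\lambda_l^nf_*\|_{[D,D+d)}\lesssim\eta.\tag{8}$$

*Removing the leading coefficient.* For every $v\in H_l$, the sequence $F_v$ is a fixed nonzero multiple of $\prod_{p<l}(\tau^d-\lambda_p^d)v$. Indeed, both come from functionals on $\mathcal H_l$ with kernel $\mathcal H_{l-1}$.

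Choose $v$ with $\prod_{p<l}(\tau-\lambda_p)v=\lambda_l^n$. Then $v\in G_0\cap H_l$, and

$$\prod_{p<l}(\tau^d-\lambda_p^d)v=\lambda_l^n\prod_{p<l}\Big(\lambda_p^{d-1}\sum_{e=0}^{d-1}(\lambda_l/\lambda_p)^e\Big).$$

By tightness, $|\arg(\lambda_l/\lambda_p)|\le\pi/(2d)$, so every term of these sums has positive real part. We may therefore rescale $v$ so that $F_v=\lambda_l^n$. The sequence $z'=f_*v$ lies in $G_{i+1}\cap H_l$, and $F_{z'}=\lambda_l^nf_*$.

On the progression $n+pd$, $0\le p<T$, the distance from $g-z'$ to $\mathcal H_{l-1}$ equals $|F_{g-z'}(n)|$. By (8), some $g'\in H_{l-1}$ satisfies $\|g-z'-g'\|_{[D,D+Td)}\lesssim\eta$. This interval contains $I_0$, so (5) gives the same bound on $I$. This proves (7) for $t+1$. There are at most $2r$ steps, so the constants remain bounded.

*The last levels.* At $t=t_0$, (7) provides $g\in G_i$ with $\|x-g\|_I\lesssim\eta$, where now $i=j+t_0\le J$. Apply Lemma 3 with step $m^{j+1}$ and

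$$b_1=\nabla_{j+1}^2,\qquad b_2=(\nabla_i/\nabla_{j+1})^2.$$

Their roots are $\lambda^{m^{j+1}}$ and $\zeta\lambda'^{\,m^{j+1}}$, respectively, where $\zeta\ne1$ is an $m^{i-j-1}$-th root of unity. They are separated, because $|\zeta-1|\ge4m^{j+1-i}$, while (6) gives $|(\lambda/\lambda')^{m^{j+1}}-1|\le2m^{j+1-i}$. Finally, $b_2g\in G_{j+1}$, and $\|b_1g\|_{I_0}\lesssim\eta$ by Lemma 2. □

### 3.4. Splitting a Cluster

**Lemma 6.** *Let $J+5\le k$, and let $\Gamma$ be partitioned into groups $\Gamma_p$. Suppose that $|\lambda^{m^{J+3}}-\lambda'^{\,m^{J+3}}|\gtrsim1$ for roots in different groups, and that*

$$\operatorname{dist}_I(y,G^{\Gamma_p}_{J+5})\lesssim E^{\Gamma_p}_{J+4}(y)\quad\text{for all }p\text{ and }y.$$

*Then $\operatorname{dist}_I(x,G^\Gamma_{J+5})\lesssim E^\Gamma_J(x)$ for all $x$.*

*Proof.* Let $\Omega$ be the set of integers whose ordinary digits at levels $J+2$ and $J+3$ both equal $1$. Extend $x$ by zero, and put

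$$\psi_p=\nabla^{\Gamma\setminus\Gamma_p}_{J+2}\nabla^{\Gamma\setminus\Gamma_p}_{J+3},\qquad y_p=\mathbf 1_\Omega\cdot\psi_px,$$

with an empty product equal to $1$. Apply to $y_p$ a $\Gamma_p$-test with levels $\ge J+4$. By (F2), the result is either zero or a $\Gamma$-test of $x$. So the bounded map $x\mapsto y_p$ sends $K^\Gamma_{\nu,J}$ into $K^{\Gamma_p}_{\nu,J+4}$. By hypothesis, there are $g_p\in G^{\Gamma_p}_{J+5}$ with $\|y_p-g_p\|_I\lesssim E^\Gamma_J(x)$.

It remains to recover $x$ from the $y_p$. Regard $b=(\nabla^\Gamma_{J+1})^2$ and the $\psi_p$ as polynomials in $z=\tau^{m^{J+1}}$. At each root of $b$, some $\psi_p$ has modulus $\gtrsim1$. Hence, for $-m-m^2\le t<m^3-m-m^2$,

$$z^t=\sum_pv_{t,p}(z)\psi_p(z)+w_t(z)b(z),\qquad\deg v_{t,p}<2r,\tag{9}$$

where $w_t$ is a Laurent polynomial. By compactness of the set of possible roots, the coefficients can be taken bounded. Since $(r+1)(m+m^2)+2r\le m^3$, all exponents in (9) lie in the range allowed for $t$.

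Given $n$, obtain $n_*$ by replacing its ordinary digits at levels $J+1,J+2,J+3$ with $0,1,1$. Then $n=n_*+tm^{J+1}$ with $t$ in the above range, and $t$ depends only on $n$ modulo $m^{J+4}$. The points $n_*+em^{J+1}$, $0\le e<2r$, lie in $\Omega$. So (9) gives

$$x(n)=\sum_p(v_{t,p}y_p)(n_*)+(w_tbx)(n_*).$$

All samples used here lie in the same aligned block of length $m^{J+4}$ as $n$, and $I$ is a union of such blocks. By Lemma 2, the last term has norm $\lesssim E_J^\Gamma(x)$ on $I$.

Put $g(n)=\sum_p(v_{t,p}g_p)(n_*)$. Each value of $y_p-g_p$ is used a bounded number of times, so $\|x-g\|_I\lesssim E^\Gamma_J(x)$. On each residue class modulo $m^{J+4}$, the sequence $g$ is a fixed combination of shifts of the $g_p$. Hence $g\in G^\Gamma_{J+5}$. □

**Proposition 4.** *Put $c_\Gamma=4|\Gamma|-3$. If $j+c_\Gamma\le k$ and $\Gamma$ is $(j+c_\Gamma)$-tight, then $\operatorname{dist}_I(x,G^\Gamma_{j+1})\lesssim E_j^\Gamma(x)$.*

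*Proof.* We use induction on $|\Gamma|$. Let $J\ge j$ be the largest integer such that $J+c_\Gamma\le k$ and $\Gamma$ is $(J+c_\Gamma)$-tight. By Lemma 5, it suffices to prove that $\operatorname{dist}_I(x,G_{J+c_\Gamma})\lesssim E_j(x)$.

If $J+c_\Gamma=k$, this follows from Lemma 2 at level $k-1$. This case includes $|\Gamma|=1$.

Otherwise $c_\Gamma\ge5$, and $\Gamma$ has diameter $\gtrsim m^{-J}$. Split it into two nonempty groups whose distance is at least the diameter divided by $r$. For roots in different groups, put $w=\lambda/\lambda'$. By (6), $|w^e-1|\le1/2$ for $e\le m^{J+3}$. Therefore

$$|w^{m^{J+3}}-1|=|w-1|\,\Big|\sum_{e<m^{J+3}}w^e\Big|\ge\tfrac12m^{J+3}|w-1|\gtrsim1.$$

Both groups satisfy the induction hypothesis at level $J+4$. Lemma 6 bounds the distance from $x$ to $G_{J+5}\subset G_{J+c_\Gamma}$. □

### 3.5. Proof of Theorem 1

The rank statement follows from Lemma 1. Put $E=\sum_{\nu\le5}\operatorname{dist}(x,\mathcal V_\nu)$, $\Gamma=\Lambda$ and $i=\min(k,5)$. We must show that $\operatorname{dist}(x,\mathcal Z)\lesssim E$.

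*Step 1: some $g\in G_i$ satisfies $\|x-g\|_I\lesssim E$.* If $k\le4r$, use Lemma 2 with $j=0$. Otherwise, join two roots when their distance is at most $\kappa m^{-4r-1}/r$. The connected components are $(4r+1)$-tight, so Proposition 4 applies to each of them with $j=4$. For roots in different components, admissibility gives

$$|\lambda^{m^3}-\lambda'^{\,m^3}|=|\lambda'|^{m^3}\prod_{\zeta^{m^3}=1}|\lambda/\lambda'-\zeta|\gtrsim1 .$$

Now apply Lemma 6 with $J=0$.

*Step 2: the second base.* Put $w=\Delta_1\Delta_{m'}g\in G_i$. Both $I$ and the interval of $M_4$ contain $[D,7rm'^2D)$. When $n\in[D,6rm'^2D)$ is a multiple of $m'^2$, the value $(\Delta_1\Delta_{m'}x)(n)$ is a test for $M_4$. So the values of $w$ at these points have norm $\lesssim E$.

By admissibility and coprimality, $z^{m'^2}$ separates the distinct roots of $\nabla_i^2$, regarded as a polynomial in $z=\tau$. Thus the powers $z^{pm'^2}$, $0\le p<2rm^i$, form a basis modulo $\nabla_i^2$. By compactness, this basis is uniformly well conditioned.

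For $n\in I_0$, let $\hat n$ be the first multiple of $m'^2$ that is at least $n$. Then $w(n)$ is a bounded combination of the values $w(\hat n+pm'^2)$, $p<2rm^i$. All these points lie in $[D,6rm'^2D)$, and each is used a bounded number of times. Hence $\|w\|_{I_0}\lesssim E$.

The roots of $b_1=\Delta_1\Delta_{m'}$ and $b_2=(\nabla_i/\Delta_1)^2$ are separated, again by admissibility and coprimality. Since $b_2g\in G_0$, Lemma 3 gives $\operatorname{dist}_I(x,\mathcal Z)\lesssim E$.

*Step 3: the ends.* Subtracting an element of $\mathcal Z$ does not change $E$, so assume that $\|x\|_I\lesssim E$. Put $d'=D'/m'$. For $0\le n<D'-rd'$, the values $(\Delta_{d'}\Delta_{D'}x)(n)$ are tests for $M_4$, so they have norm $\lesssim E$.

Such a value contains $x(n)$ with a coefficient of modulus $\gtrsim1$. Its other samples are $x(n+pd')$, $1\le p\le r$, and samples from $[D',(r+1)D')\subset I$. Also $[D'-rd',D')\subset I$, because $D'-rd'\ge2D$. Solving backwards through at most $m'$ blocks of length $d'$ gives $\|x\|_{[0,D')}\lesssim E$.

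Fewer than $2D$ samples lie to the right of $I$. The mirror argument with $M_5$ bounds them. Hence $\|x\|\lesssim E$, which proves (3). The rate follows from Proposition 1. □

## 4. Autoregressive Noise

Let $\varepsilon$ be a stationary autoregressive process. Thus $\varphi(\tau)\varepsilon$ is white with variance $\sigma^2$, where $\varphi$ is real and monic of degree $p$, with nonzero roots in the open unit disc. Put $\tilde\varphi(z)=z^p\varphi(1/z)$. Since $|\tilde\varphi|=|\varphi|$ on the unit circle, $\tilde\varphi(\tau)\varepsilon$ is also white with variance $\sigma^2$. Taking (4) for the length $N-p$, we obtain ten foldings for $W=\Sigma^{-1}$:

$$M_1\varphi(\tau),\dots,M_5\varphi(\tau),\qquad M_1\tilde\varphi(\tau),\dots,M_5\tilde\varphi(\tau).\tag{10}$$

**Theorem 2.** *Let $N\ge8rmm'^2+3p$. Let $S$ be $\kappa$-admissible, with $|\varphi(\lambda)|\ge\kappa$ and $|\tilde\varphi(\lambda)|\ge\kappa$ for all $\lambda\in\Lambda$. Then the foldings (10) have rank $r$ at $S$, and $\gamma\ge\gamma_0(r,m,m',\kappa,\varphi)>0$ in the norm $\|\cdot\|_W$.*

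*Proof.* Constants may now depend on $\varphi$. The spectrum of $\Sigma$ lies between the extreme values of $|\varphi|^{-2}$ on the circle, so it suffices to bound the Euclidean distance to $\mathcal Z$. Let $E^2$ be the left side of (3).

Both filtered signals have minimal polynomial $a$. By Theorem 1, both $\varphi(\tau)x$ and $\tilde\varphi(\tau)x$ are within $O(E)$ of the kernel of $a^2(\tau)$. The operator $\varphi(\tau)$ maps $\mathcal Z$ onto this kernel. After subtracting an element of $\mathcal Z$, we may therefore assume that $\|\varphi(\tau)x\|\lesssim E$.

Since $\varphi$ is stable, $x=x_1+x_2$, where $\|x_1\|\lesssim E$ and $\varphi(\tau)x_2=0$. For $b=a^2\tilde\varphi$ we have $\|b(\tau)x\|\lesssim E$, and hence $\|b(\tau)x_2\|\lesssim E$. The resultant of $b$ and $\varphi$ has modulus $\gtrsim1$, so $b$ has a bounded inverse modulo $\varphi$ of degree less than $p$. As $N\ge3p+2r$, the first $p$ samples of $x_2$ are $O(E)$. Stability gives $\|x_2\|\lesssim E$. □

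## 5. Mixed Cadzow Iterations

### 5.1. Convergence of the Nonlinear Iterations

Let $M_1,\dots,M_q$ be any foldings. In this section, series are measured in the norm $\|\cdot\|_W$. The *plain* iterations apply (2) cyclically, starting from $X$.

The *corrected* iterations use Dykstra's scheme [19]. They start from $x=X$ and $R_1=\dots=R_q=0$, and step $i$ is

$$V=M_ix+R_i,\qquad Y_i\leftarrow[V]_r,\qquad R_i\leftarrow V-Y_i,\qquad x\leftarrow x+M_i^*(Y_i-M_ix).\tag{11}$$

They preserve the identity

$$X=x+\sum_iM_i^*R_i.\tag{12}$$

In either method, $X_t$ denotes the series after $t$ cycles. Put $\varepsilon_0=\varepsilon$ and $\varepsilon_i=(\mathrm{Id}-M_i^*M_i)\varepsilon_{i-1}$. We measure the noise and the signal by

$$\omega=\sum_{i=1}^q\|M_i\varepsilon_{i-1}\|_2+\|\varepsilon_q\|,\qquad\varsigma=\min_i\sigma_r(M_iS),$$

where $\sigma_r$ is the $r$-th singular value.

The passage from linear to nonlinear iterations follows the usual pattern [9,10]. We give it in full because we need constants independent of $N$ and a condition on the noise in the spectral norm. We begin with standard perturbation bounds.

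**Lemma 7.** *Let $Y$ have rank $r$, let $s=\sigma_r(Y)$, and let $\theta\le1/4$. Let $V,V',Y'$ be within spectral distance $\theta s$ of $Y$, with $\operatorname{rank}Y'=r$. Then, for an absolute constant $C$:*

1. $\|[V]_r-[V']_r-\Pi_{\mathcal N(Y)}(V-V')\|_F\le C\theta\|V-V'\|_F$;
2. $\|\Pi_{\mathcal N(Y')}-\Pi_{\mathcal N(Y)}\|\le C\|Y'-Y\|_2/s$;
3. *if $R\perp\mathcal N(Y')$, then* $\|\Pi_{\mathcal N(Y)}R\|_F\le C\sqrt r\,\|R\|_2\|Y'-Y\|_2/s$.

*Proof.* Let $\hat V=\begin{pmatrix}0&V\\V^{\mathsf T}&0\end{pmatrix}$. The corresponding dilation of $V-[V]_r$ equals

$$\frac1{2\pi\mathrm i}\oint_{|z|=s/2}z(z-\hat V)^{-1}dz .$$

On this contour the resolvent has norm at most $4/s$, and it differs from the resolvent of $\hat Y$ by at most $16\|V-Y\|_2/s^2$. Differentiating shows that the derivative of $[\,\cdot\,]_r$ equals $\Pi_{\mathcal N(Y)}$ at $Y$. At $V$, it differs from this operator by $O(\|V-Y\|_2/s)$. This gives items 1 and 2.

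For $Z\in\mathcal N(Y)$ we have $\langle R,Z\rangle=\langle R,Z-\Pi_{\mathcal N(Y')}Z\rangle$. The last matrix is a two-sided compression of $Z$, so its rank is at most $2r$. Item 3 now follows from item 2. □

**Theorem 3.** *Let $\operatorname{rank}M_iS=r$ for all $i$, and let $\gamma\ge\gamma_0>0$. There are $c,C>0$ and $\rho<1$, depending only on $r,q,\gamma_0$, such that the following holds whenever $\omega\le c\varsigma$.*

1. *Problem (1) has a unique solution $Y^\star$, and the corrected iterations satisfy $\|X_t-Y^\star\|\le C\rho^t\omega$ for $t\ge1$.*
2. *The plain iterations converge to a series $\hat Y\in\mathcal D_r$, and $\|X_t-\hat Y\|\le C\rho^t\omega$ for $t\ge1$.*
3. *Both $Y=Y^\star$ and $Y=\hat Y$ satisfy $\|Y-S-\Pi_{\mathcal Z}\varepsilon\|\le C\omega^2/\varsigma$.*

*Proof.* We work with series within $C_1\omega$ of $S$, and with matrices within spectral distance $C_1\omega$ of $M_iS$. Put $\theta=C_1\omega/\varsigma$. As long as $\theta$ is small, the implied constants below do not depend on $C_1$. We may therefore choose $C_1$ large first, and then $c$ small.

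*Nearby signals.* Let $y\in\overline{\mathcal D}_r$ lie in this neighborhood. Then $\sigma_r(M_iy)\ge\varsigma/2$, so $y\in\mathcal D_r$. Let $\mathcal Z_y$ be its tangent space and $P_i^y$ the linearized steps at $y$. The kernel of $\sum_i(\mathrm{Id}-P_i^y)$ contains the $2r$-dimensional space $\mathcal Z_y$. By Lemma 7(2), the $(2r+1)$-th smallest eigenvalue of this operator is at least $\gamma_0^2-O(\theta)\ge\gamma_0^2/2$. Proposition 1 gives

$$\|P_q^y\cdots P_1^y-\Pi_{\mathcal Z_y}\|\le\rho_0=\big(1-\gamma_0^2/(2q^2)\big)^{1/2}.\tag{13}$$

*The first cycle* is the same for both methods. Write the series after step $i$ as $x_i=S+\varepsilon_i+w_i$, with $w_0=0$. Then

$$w_i=(\mathrm{Id}-M_i^*M_i)w_{i-1}+M_i^*(Y_i-M_iS).$$

Put $d_i=\|M_i(x_{i-1}-S)\|_2\le\omega+\|w_{i-1}\|$. By optimality of the truncated SVD, $\|R_i\|_2\le d_i$. The matrix $Y_i-M_iS$ has rank at most $2r$, so its Frobenius norm is at most $2\sqrt{2r}\,d_i$. By induction,

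$$\|X_1-S\|,\quad\|Y_i-M_iS\|_F,\quad\|R_i\|_2\quad\text{are all }O(\omega).\tag{14}$$

*Item 1.* Let $y$ be any minimizer in (1). Since $\varepsilon=\sum_iM_i^*M_i\varepsilon_{i-1}+\varepsilon_q$ and $\operatorname{rank}M_i(y-S)\le2r$,

$$\|y-S\|^2\le2\langle\varepsilon,y-S\rangle\le2\sqrt{2r}\,\omega\|y-S\| .$$

Thus $\|y-S\|=O(\omega)$, and $X-y\perp\mathcal Z_y$ by optimality.

At the start of a later cycle, put $\xi=\|x-y\|$ and $\eta=\max_i\|Y_i-M_iy\|_F$. The stored matrices satisfy $[Y_i+R_i]_r=Y_i$. Apply Lemma 7(1) at $M_iy$ to the pairs $(M_ix+R_i,\,Y_i+R_i)$ and $(Y_i,\,M_iy)$, and add the results:

$$Y_i^{\rm new}-M_iy=\Pi_{\mathcal N(M_iy)}M_i(x-y)+O\big(\theta(\|x-y\|+\eta)\big).$$

So step $i$ replaces $x-y$ by $P_i^y(x-y)$, up to the same error. Moreover, $R_i\perp\mathcal N(Y_i)$. By (12) and Lemma 7(3), at the start of the cycle,

$$\Pi_{\mathcal Z_y}(x-y)=-\sum_i\Pi_{\mathcal Z_y}M_i^*R_i=O(\theta\eta).$$

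With (13), the values after the cycle satisfy

$$\xi'\le\rho_0\xi+O(\theta(\xi+\eta)),\qquad\eta'\le\xi+O(\theta(\xi+\eta)).$$

Put $\mu=(1-\rho_0)/3$ and $\rho=\rho_0+2\mu$. For small $\theta$, we get $\xi'+\mu\eta'\le\rho(\xi+\mu\eta)$.

During the cycle, each $R_i$ changes by $O(\xi+\eta)$ in the Frobenius norm. By (14), these changes sum to $O(\omega)$ over all cycles. Hence, by induction, the iterations never leave the chosen neighborhood, and they converge to $y$ at the stated rate. Since $y$ was an arbitrary minimizer, it is unique.

*Item 2.* For $t\ge1$, let $y$ be a point of $\overline{\mathcal D}_r$ nearest to $X_t$, so that $X_t-y\perp\mathcal Z_y$. By Lemma 7(1) and (13),

$$\|X_{t+1}-y\|\le(\rho_0+O(\theta))\|X_t-y\|.$$

Each step of this cycle has length $O(\|X_t-y\|)$. So the distances to $\overline{\mathcal D}_r$ decay geometrically, and the total length of the path after the first cycle is $O(\omega)$. This again keeps the iterations in the neighborhood, and proves the claim.

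*Item 3.* In either method, $X-X_t$ is a sum of terms $M_i^*R$ with $\sum\|R\|_2=O(\omega)$. Each $R$ is orthogonal to $\mathcal N(Y')$ for a rank-$r$ matrix $Y'$ within $O(\omega)$ of $M_iS$. Lemma 7(3) gives $\Pi_{\mathcal Z}(X-Y)=O(\omega^2/\varsigma)$ in the limit.

Lemma 7(1), applied to $M_iY$ and $M_iS$, gives $\operatorname{dist}(Y-S,\mathcal V_i)=O(\omega^2/\varsigma)$. By (3), $\operatorname{dist}(Y-S,\mathcal Z)=O(\omega^2/\varsigma)$. The two estimates together prove the claim. □

### 5.2. Sinusoids in Gaussian Noise

**Corollary 1.** *Fix a real nonresonant signal $S(n)=\sum_{j=1}^rc_j\lambda_j^n$ with $c_j\ne0$ and distinct $\lambda_j$ of modulus one. Let the noise be Gaussian, either white or autoregressive with a fixed $\varphi$. Use the foldings (4) or (10), with $N$ as in Theorem 1 or 2, respectively. There are $c,C>0$ and $\rho<1$, independent of $N$ and $\sigma$, with the following property. If $\sigma\le cN^{1/4}$, then with probability at least $1-11e^{-\sqrt N/2}$ the maximum likelihood estimate is unique, and the iterations (11) satisfy*

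$$\|X_t-Y^\star\|_W\le C\sigma N^{1/4}\rho^t\qquad(t\ge1).$$

*Proof.* The hypotheses of Theorem 1 or 2 hold with a fixed $\kappa$.

Each folded signal has the form $U\operatorname{diag}(c_j')V^{\mathsf T}$, where $|c_j'|\gtrsim1$. The matrices $U$ and $V$ consist of the powers of the $\lambda_j$ at the row and column indices. Let $b$ be the base of the folding. Up to unimodular column factors, $U$ contains $\gtrsim\sqrt N$ disjoint copies of the nonsingular block $(\lambda_j^\alpha)_{\alpha<r}$. Likewise, $V$ contains $\gtrsim\sqrt N$ copies of the nonsingular block $(\lambda_j^{b\beta})_{\beta<r}$. Hence $\varsigma\gtrsim\sqrt N$.

The matrix $M_i\varepsilon_{i-1}$ is centered Gaussian with covariance at most $\sigma^2\mathrm{Id}$. By Anderson's inequality [20], its spectral norm is stochastically dominated by that of a matrix with independent $N(0,\sigma^2)$ entries. For size $n_1\times n_2$, the latter norm exceeds $\sigma(\sqrt{n_1}+\sqrt{n_2}+v)$ with probability at most $e^{-v^2/2}$ [21, Theorem II.13].

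The first five projections $M_i^*M_i$ commute, and together they cover all samples or, in the autoregressive case, all values of $\varphi(\tau)x$. Thus $\varepsilon_5$ is the projection of $\varepsilon$ onto a space of dimension $p$, where $p=0$ for white noise. So $\|\varepsilon_q\|\le\|\varepsilon_5\|\le\sigma(\sqrt p+v)$, except with probability $e^{-v^2/2}$.

Taking $v=N^{1/4}$ gives $\omega\lesssim\sigma N^{1/4}$ with the stated probability. Apply Theorem 3. □

In particular, every fixed noise level is covered when $N$ is large enough.

## 6. Discussions

The constants are uniform in $N$ and in the distances between roots. Their dependence on $r$, the bases and $\kappa$ has not been estimated and may be poor. The theorems therefore do not compare running times with the classical method on short series. All SVDs are assumed to be exact.

For a fixed root with $|\lambda|\ne1$, the parameter $\kappa$ deteriorates as $N$ grows. Exact efficiency still holds for nonresonant signals, but no uniform rate is claimed. Resonances can be avoided for any given signal by choosing suitable primes $m,m'$, since its roots have only finitely many ratios.

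The noise condition in Theorem 3 is sufficient, and we do not claim that it is optimal for solving (1). The rank is assumed to be known. The effect of overestimating it, which was examined numerically in [1], is not covered.

## 7. Conclusions

The conflict between accuracy and speed in weighted Cadzow iterations can be removed by mixing degenerate weights that are matched to the same noise covariance. For sufficiently long series and weakly damped, nonresonant signals, five pairs of weights for white noise, or ten for autoregressive noise, determine the tangent space of finite-rank series with a constant independent of the length. The resulting iterations are exactly efficient. Under the noise bound of Theorem 3, their corrected form converges from the data to the global least-squares solution, with a contraction factor that does not depend on $N$.
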